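\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin={2cm,2cm}]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ucp}{\stackrel{\text{\rm u.c.p.}}{\to}}
\newcommand{\sko}{\stackrel{\P,\cD}{\to}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the stable limit theorem for $p$-variations\\ of stable L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
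Let $L$ be an $\alpha$-stable L\'evy process and let $p>\alpha/2$. We give an elementary proof of the theorem of Hein, Imkeller and Pavlyukevich that the centred equidistant $p$-variation of $L$ converges in the Skorokhod topology to an $\alpha/p$-stable process. The proof rests on one moment estimate, which is read off from the L\'evy--It\^o decomposition. It needs no central limit theorem, no tail asymptotics of stable laws and no tightness argument, and it gives convergence in probability. Their two perturbation theorems follow in a few lines. We correct the scale of the limit for $p=\alpha$ and the centring for skewed $1$-stable processes with $p\le1$. Their corollary on SDEs is proved for $p>1$ and shown to fail in general for $p\le 1$.
\end{abstract}

\section{Introduction}

Time series with abrupt changes are often modelled by equations of the form
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+L_t,\quad t\ge0,
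\end{equation}
with an $\alpha$-stable L\'evy noise $L$. A well-known instance is Ditlevsen's model \cite{Dit} of the Greenland ice core record. To estimate $\alpha$ without knowing $f$, Hein, Imkeller and Pavlyukevich \cite{HIP} used the \emph{equidistant $p$-variation}
\begin{equation}
V_p^n(X)_t:=\sum_{i=1}^{[nt]}|\Delta_i^nX|^p,\qquad \Delta_i^nX:=X_{\frac in}-X_{\frac{i-1}n}.
\end{equation}
Their main theorem says that for $p>\alpha/2$ the centred processes $V_p^n(L)$ converge in law to an $\alpha/p$-stable process $L'$. They obtain the marginal laws from the generalised central limit theorem, and then check Aldous' tightness criterion separately for $p>\alpha$, $p<\alpha$ and $p=\alpha$.\par\smallskip

In this paper both steps are replaced by one estimate. As in Jacod \cite{Jac}, we realise $L'$ as the compensated sum of the $p$-th powers of the absolute jumps of $L$. We show that for $r$ slightly larger than $\alpha/p$
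\begin{equation}\label{eq:idea}
\E\big||L_h|^p-L'_h\big|^r=o(h),\quad h\downarrow0.
\end{equation}
For $\alpha<2$ neither $|L_h|^p$ nor $L'_h$ has a moment of order $r$. In their difference, however, the $p$-th power of the largest jump cancels. What remains is bounded by products of two independent factors, which share the exponent $pr$ so that each receives less than $\alpha$. Summing $n$ independent errors of the size \eqref{eq:idea}, with $h=1/n$, then proves the theorem.\par\smallskip

Section \ref{s:object} contains the results and a discussion of earlier work, and Section \ref{s:compare} compares the statements with those of \cite{HIP}. We prove \eqref{eq:idea} in Section \ref{s:one} and the main theorem in Section \ref{s:conv}. Perturbations of $L$ are treated in Section \ref{s:sums}.

We write `$\ucp$' for convergence in probability, uniformly on compact time intervals, and `$\sko$' for convergence in probability in the Skorokhod $J_1$-topology, which implies convergence in law. The jump of $L$ at time $s$ is $\Delta L_s$. The letter $c$ denotes finite constants that do not depend on $h$ or $n$.

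\section{Object of study and main results}\label{s:object}

Let $\alpha\in(0,2]$, $C>0$ and $\beta\in[-1,1]$. Throughout, $L$ is a L\'evy process with rcll paths and $L_1\sim S_\alpha(C,\beta,0)$ in the notation of \cite{ST}, that is,
\begin{equation}\label{eq:L}
\ln\E e^{\iu\lambda L_t}=
\begin{cases}
-tC^\alpha|\lambda|^\alpha\big(1-\iu\beta\sgn(\lambda)\tan\frac{\pi\alpha}2\big),&\alpha\ne1,\\[2pt]
-tC|\lambda|\big(1+\iu\beta\frac2\pi\sgn(\lambda)\ln|\lambda|\big),&\alpha=1.
\end{cases}
\end{equation}
For $\alpha<2$ we use two textbook descriptions of $L$. Put $\kappa(\alpha):=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2$ and
\begin{equation}\label{eq:nu}
\nu(dx):=\alpha\kappa(\alpha)C^\alpha\,\frac{1+\beta\sgn x}2\,\frac{dx}{|x|^{1+\alpha}},
\qquad
b_\alpha(x):=\begin{cases}x,&\alpha>1,\\ \sin x,&\alpha=1,\\ 0,&\alpha<1.\end{cases}
\end{equation}
By the L\'evy--Khinchin formula \cite[Chapter XVII.3]{Fel}, the exponent \eqref{eq:L} equals $t\int(e^{\iu\lambda x}-1-\iu\lambda b_\alpha(x))\,\nu(dx)$. By the L\'evy--It\^o decomposition \cite[Theorem 19.2]{Sat}, the jumps of $L$ form a Poisson point process with intensity $ds\,\nu(dx)$, and for every $\e>0$
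\begin{equation}\label{eq:LI}
L_t=\sum_{s\le t}\Delta L_s\,\bI_{\{|\Delta L_s|>\e\}}+M_t^\e+t\int\big(x\bI_{\{|x|\le\e\}}-b_\alpha(x)\big)\,\nu(dx).
\end{equation}
Here $M^\e_t$ is the compensated sum of the jumps of modulus at most $\e$. It is centred, has variance $t\int_{|x|\le\e}x^2\,\nu(dx)$, and is independent of the larger jumps.

Now fix $p>\alpha/2$ and set
\begin{equation}\label{eq:CB}
\gamma:=\frac\alpha p\in(0,2),\qquad
C':=C^p\Big(\frac{\kappa(\alpha)}{\kappa(\gamma)}\Big)^{1/\gamma},\qquad
B_n:=\E\, b_\gamma\big(|L_{1/n}|^p\big).
\end{equation}
The image $\nu'$ of $\nu$ under $x\mapsto|x|^p$ satisfies $\nu'((u,\infty))=\kappa(\alpha)C^\alpha u^{-\gamma}=\kappa(\gamma)(C')^\gamma u^{-\gamma}$. It is therefore the measure \eqref{eq:nu} with parameters $(\gamma,C',1)$. We \emph{define} $L'$ by the right-hand side of \eqref{eq:LI}, with $|\Delta L_s|^p$, $\nu'$, $b_\gamma$ in place of $\Delta L_s$, $\nu$, $b_\alpha$. Then
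\begin{equation}\label{eq:Lprime}
L'_1\sim S_{\alpha/p}(C',1,0),\qquad \Delta L'_s=|\Delta L_s|^p.
\end{equation}
The pair $(L,L')$ has stationary independent increments, since both components are built from the same Poisson point process. In the Gaussian case $\alpha=2$ we have $C'=0$, and we put $L':=0$.

The main theorem is Theorem 2.1 of \cite{HIP}, with a stronger mode of convergence and with two corrections that are explained in Section \ref{s:compare}.

\begin{thm}\label{thm:main}
Let $L_1\sim S_\alpha(C,\beta,0)$ and $p>\alpha/2$. Then, as $n\to\infty$,
\begin{equation}\label{eq:ucp}
V_p^n(L)_t-ntB_n-L'_{[nt]/n}\ucp0,
\end{equation}
and consequently
\begin{equation}\label{eq:main}
\big(V_p^n(L)_t-ntB_n\big)_{t\ge0}\sko(L'_t)_{t\ge0}.
\end{equation}
\end{thm}

The next two theorems cover Theorems 2.2 and 2.3 of \cite{HIP}, with the same corrections. In both, the process $Y$ may depend on $L$ in any way.

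\begin{thm}\label{thm:small}
Let $p\in(\alpha/2,1]\cup(\alpha,\infty)$, and let $Y$ be a process with $V_p^n(Y)\ucp0$. Then
\begin{equation}
\big(V_p^n(L+Y)_t-ntB_n\big)_{t\ge0}\sko(L'_t)_{t\ge0}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:lip}
Let $p>1$ and $T>0$. Suppose that almost every path of $Y$ is Lipschitz continuous on $[0,T]$, with a constant that may depend on the path. Then
\begin{equation}
\big(V_p^n(L+Y)_t-ntB_n\big)_{0\le t\le T}\sko(L'_t)_{0\le t\le T}.
\end{equation}
\end{thm}

A solution of \eqref{eq:sde} has rcll paths, which are bounded on $[0,T]$. If $f$ is locally bounded, the integral term is therefore Lipschitz continuous, and Theorem \ref{thm:lip} applies.

\begin{cor}\label{cor:sde}
Let $f$ be measurable and locally bounded, let $X$ solve \eqref{eq:sde} on $[0,T]$, and let $p>1$. Then $(V_p^n(X)_t-ntB_n)_{0\le t\le T}\sko(L'_t)_{0\le t\le T}$.
\end{cor}

Stable limits of variations of stable paths go back to Greenwood \cite{Gre}. The closest earlier work is that of Jacod \cite[Theorems 2.1 and 2.3]{Jac}. For general L\'evy processes he proves that power variations, centred by truncated means, converge in probability to compensated sums of powers of jumps. The choice of $L'$, the mode of convergence and the comparison of each summand with an increment of the limit are all found there. His comparison lemma \cite[Lemma 4.3]{Jac} rests on the general limit theory of triangular arrays. Todorov and Tauchen \cite[Remark 3.8]{TT} state the limit at a fixed time for symmetric $L$ and $\alpha/2<p<\alpha$, and Gairing and Imkeller \cite{GI} obtain rates for $p>\alpha$.

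For strictly stable $L$, convergence in law can also be assembled from three classical results: the tail asymptotics of $L_1$, the generalised central limit theorem \cite[Chapter XVII.5]{Fel}, and Skorokhod's theorem \cite{Sko} that for sums of i.i.d.\ variables marginal convergence implies functional convergence. The work then lies in the proofs of these results. The idea of proving a stable limit theorem by coupling the summands with stable variables appears in Simons and Stout \cite{SS}, who use quantile functions. Couplings whose error has a moment of order above the stability index are used by Johnson and Samworth \cite{JS}. To apply these methods here, one would first have to compare the tails of $|L_1|^p$ and $L'_1$.

What we add is the direct proof of \eqref{eq:idea}, which makes all of this input unnecessary, and the short treatment of the sine centring in Section \ref{ss:sine}. Besides the two descriptions of $L$ above, we use only the inequalities of H\"older and Doob and basic properties of the Skorokhod topology.

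\section{Comparison with the original statements}\label{s:compare}

This section is not used in the proofs. It shows that our statements agree with those of \cite{HIP} except where a change is forced. (The sign of $\beta$ in \eqref{eq:L} for $\alpha=1$ is that of \cite{ST}, whose notation \cite{HIP} adopts; formula (2.1) of \cite{HIP} shows the opposite sign.)\par\smallskip

\emph{The scale.} By the reflection formula, $1/\kappa(a)=\Gamma(1-a)\cos\frac{\pi a}2$, read as a limit for $a\in\{1,2\}$. So for $p\ne\alpha$ our $C'$ is the constant of \cite{HIP}. For $p=\alpha$ we get $C'=C^\alpha\Gamma(\alpha)\sin\frac{\pi\alpha}2$, whereas \cite{HIP} has $C'=C$. The two agree for $\alpha=1$. For other $\alpha$ the latter formula cannot hold in general, because multiplying $L$ by $a>0$ multiplies $V_\alpha^n(L)$ by $a^\alpha$.\par\smallskip

\emph{The centring.} The centring of \cite{HIP} is $\tilde B_n=\E\,b_\gamma(n^{-p/\alpha}|L_1|^p)$. For $p>\alpha$ both $B_n$ and $\tilde B_n$ vanish. If $\alpha\ne1$ or $\beta=0$, then $L_{1/n}$ has the law of $n^{-1/\alpha}L_1$, so again $\tilde B_n=B_n$. There remains the case $\alpha=1$, $\beta\ne0$, $p\le1$. Here $L_{1/n}$ has the law of $(L_1+a_n)/n$ with $a_n=-\frac2\pi C\beta\ln n$. For $p<1$, Fatou's lemma gives
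\[
n(B_n-\tilde B_n)=n^{1-p}\big(\E|L_1+a_n|^p-\E|L_1|^p\big)\to\infty.
\]
For $p=1$, bounded convergence gives
\[
\frac{n(B_n-\tilde B_n)}{|a_n|}=\E\Big[\frac n{|a_n|}\Big(\sin\frac{|L_1+a_n|}n-\sin\frac{|L_1|}n\Big)\Big]\to1.
\]
By Theorem \ref{thm:main}, the variations centred by $\tilde B_n$ therefore diverge in this case.\par\smallskip

\emph{The corollary.} Corollary 2.1 of \cite{HIP} is stated for all $p>\alpha/2$, but it can fail for $p\le1$. Take $\alpha<p\le 1$, $\beta=1$ and $f\equiv1$, so that $B_n=0$ and $L$ is increasing. If $p<1$, then $V_p^n(X)_1\ge n^{1-p}\to\infty$. If $p=1$, then $V_1^n(X)_1=1+L_1$, while $L'=L$.

\section{The error over one time step}\label{s:one}

Put $q:=\min(1,p/2)$ and $m:=\max(1,p)$. The first lemma expresses the cancellation of the largest term.

\begin{lem}\label{l:det}
For $N\ge0$ and real numbers $x_0,\dots,x_N$ we have, with $\max\emptyset:=0$,
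\begin{equation}
\bigg|\Big|\sum_{j=0}^Nx_j\Big|^p-\sum_{j=0}^N|x_j|^p\bigg|\le(m+1)(N+1)^m\max_{i\ne j}|x_i|^{p-q}|x_j|^q.
\end{equation}
\end{lem}

\begin{proof}
We may assume that $N\ge1$ and, by symmetry and homogeneity, that $x_0=1$ and $v:=\max_{j\ge1}|x_j|\le1$. The maximum on the right is then at least $v^q$. The number $y:=|\sum_jx_j|$ satisfies $y\le N+1$ and $|y-1|\le Nv$. Hence
\[
|y^p-1|\le|y^m-1|\le m(N+1)^mv,\qquad \sum_{j=1}^N|x_j|^p\le Nv^p.
\]
Add these two bounds and use $v\le v^q$ and $v^p\le v^q$.
\end{proof}

\begin{lem}\label{l:moment}
Let $D_h:=|L_h|^p-L'_h$. For every $r>\gamma$ sufficiently close to $\gamma$,
\begin{equation}\label{eq:key}
\E|D_h|^r=o(h),\quad h\downarrow0.
\end{equation}
\end{lem}

\begin{proof}
If $\alpha=2$, then $\E|D_h|^r=ch^{pr/2}$ with $pr>2$. So let $\alpha<2$, and take $r>\gamma$ such that
\begin{equation}\label{eq:r}
r<2,\qquad pr<2,\qquad (p-q)r<\alpha.
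\end{equation}
These inequalities hold at $r=\gamma$, hence also near $\gamma$. Fix $\theta$ with $1/(pr)<\theta<1/\alpha$ and put $\rho:=h^\theta$ for $h\le1/2$. Since $\rho^{pr}=o(h)$, it suffices to show that $\E|D_h|^r\le c\rho^{pr}$.

Let $x_1,\dots,x_N$ be the jumps of $L$ in $[0,h]$ of modulus greater than $\e:=h^{1/\alpha}$, in order of occurrence. By \eqref{eq:Lprime}, the jumps of $L'$ in $[0,h]$ greater than $\e^p=h^{1/\gamma}$ are exactly $|x_1|^p,\dots,|x_N|^p$. Write
\begin{equation}\label{eq:split}
L_h=x_0+\sum_{j=1}^Nx_j,\qquad L'_h=x_0'+\sum_{j=1}^N|x_j|^p.
\end{equation}
By \eqref{eq:nu} and \eqref{eq:LI}, the variance of $x_0$ is $ch\e^{2-\alpha}=c\e^2$. Its mean is $O(h\e^{1-\alpha})=O(\e)$ if $\alpha\ne1$, and $O(\e|\ln\e|)$ if $\alpha=1$. The same computation applies to $x'_0$, with $\gamma$ and $\e^p$ in place of $\alpha$ and $\e$. As $\theta<1/\alpha$, the logarithms are absorbed and
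\begin{equation}\label{eq:small}
\E x_0^2\le c\rho^2,\qquad \E(x_0')^2\le c\rho^{2p}.
\end{equation}
The number $N$ is Poisson with mean $h\nu(\{|x|>\e\})=\kappa(\alpha)C^\alpha$, which does not depend on $h$, and $N$ is independent of $x_0$. Given $N$, the variables $x_0,\dots,x_N$ are independent, and $\P(|x_j|>\e u\mid N)=u^{-\alpha}$ for $u\ge1$ and $j\ge1$. Thus for each fixed $s\in(0,\alpha)$
\begin{equation}\label{eq:s}
\E\big(|x_j|^s\mid N\big)\le c\rho^s,\qquad 0\le j\le N.
\end{equation}

By \eqref{eq:split},
\[
D_h=\bigg(\Big|\sum_{j=0}^Nx_j\Big|^p-\sum_{j=0}^N|x_j|^p\bigg)+|x_0|^p-x_0',
\]
so Lemma \ref{l:det} gives
\[
|D_h|^r\le c\,(N+1)^{mr}\sum_{i\ne j}|x_i|^{(p-q)r}|x_j|^{qr}+c|x_0|^{pr}+c|x_0'|^r.
\]
Since $qr\le(p-q)r<\alpha$, we can use conditional independence and \eqref{eq:s} for each product in the sum. Since $pr<2$ and $r<2$, we can use \eqref{eq:small} for the last two terms. This yields
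\[
\E|D_h|^r\le c\rho^{pr}\,\E(N+1)^{mr+2}+c\rho^{pr}\le c\rho^{pr},
\]
as required.
\end{proof}

\section{Convergence of the processes $V_p^n(L)$}\label{s:conv}

We now prove Theorem \ref{thm:main}. Fix $r\in(\gamma,2)$ for which \eqref{eq:key} holds, with $r<1$ if $\gamma<1$. Let $T>0$ and $h:=1/n$. The variables $\xi_i:=|\Delta_i^nL|^p-\Delta_i^nL'$ are independent copies of $D_h$, and
\begin{equation}\label{eq:sum}
V_p^n(L)_t-L'_{[nt]/n}=\sum_{i=1}^{[nt]}\xi_i.
\end{equation}

\subsection{Uniform approximation for $p>\alpha$}

Here $B_n=0$ and $r<1$. By subadditivity, $\E\big(\sum_{i\le nT}|\xi_i|\big)^r\le nT\,\E|D_h|^r\to0$, which proves \eqref{eq:ucp}.

\subsection{Uniform approximation for $\frac\alpha2<p\le\alpha$}\label{ss:sine}

Here $1<r<2$. The function $\sgn(x)|x|^{r-1}$ is H\"older continuous of order $r-1$ with constant $2$, so integration gives
\[
|x+y|^r\le|x|^r+r\sgn(x)|x|^{r-1}y+2|y|^r.
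\]
Let $S_k:=\sum_{i\le k}(\xi_i-\E D_h)$, and take $x=S_{k-1}$, $y=S_k-S_{k-1}$. The middle term on the right has mean zero, so by induction $\E|S_k|^r\le2k\,\E|D_h-\E D_h|^r\le8k\,\E|D_h|^r$. (This is the inequality of von Bahr and Esseen \cite{vBE}.) By Doob's maximal inequality, for every $\delta>0$,
\begin{equation}\label{eq:doob}
\P\Big(\max_{k\le nT}|S_k|\ge\delta\Big)\le8\delta^{-r}\,nT\,\E|D_h|^r\to0.
\end{equation}
Also $\E D_h\to0$ by \eqref{eq:key}, so $(nt-[nt])\,\E D_h\to0$ uniformly in $t$. In view of \eqref{eq:sum} and \eqref{eq:doob}, the claim \eqref{eq:ucp} follows once we show that
\begin{equation}\label{eq:centre}
B_n=\E D_h+o(h).
\end{equation}

If $p<\alpha$, then $\E L'_h=0$, and $B_n=\E|L_h|^p=\E D_h$ exactly.

If $p=\alpha$, then $L'$ is $1$-stable, and \eqref{eq:L} at $\lambda=1$ gives $\E e^{\iu L'_h}=e^{-C'h}$. Hence
\[
\E\sin L'_h=0,\qquad \E(1-\cos L'_h)\le C'h.
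\]
Now $B_n=\E\sin(L'_h+D_h)$, and $|\sin(x+y)-\sin x-y\cos x|\le\min(2|y|,y^2)\le2|y|^r$. Using H\"older's inequality and $0\le1-\cos\le2$, we get
\begin{align*}
|B_n-\E D_h|&\le2\,\E|D_h|^r+\E\big(|D_h|(1-\cos L'_h)\big)\\
&\le2\,\E|D_h|^r+2\big(\E|D_h|^r\big)^{1/r}(C'h)^{1-1/r}=o(h).
\end{align*}
This proves \eqref{eq:centre}, and with it \eqref{eq:ucp}.

\subsection{Passage to the Skorokhod topology}\label{ss:sk}

It is well known that $z([n\,\cdot]/n)\to z$ in the Skorokhod topology for every rcll function $z$. To see this, fix $T,\delta>0$ and choose $0=t_0<\dots<t_k$ with $t_k>T$ such that $z$ oscillates by less than $\delta$ on each $[t_{j-1},t_j)$. For large $n$ let $\lambda_n$ be the piecewise linear time change with $\lambda_n(t_j)=\lceil nt_j\rceil/n$ and slope one after $t_k$. Then $|\lambda_n(t)-t|\le1/n$, and $t\in[t_{j-1},t_j)$ implies $[n\lambda_n(t)]/n\in[t_{j-1},t_j)$. So $|z([n\lambda_n(t)]/n)-z(t)|<\delta$ on $[0,T]$.

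The same time changes work if we add functions that tend to zero locally uniformly. Every subsequence has a further subsequence along which the convergence \eqref{eq:ucp} is almost sure. Taking for $z$ the paths of $L'$, we obtain \eqref{eq:main}. Theorem \ref{thm:main} is proved.

Convergence on $[0,\infty)$ implies convergence on $[0,T]$ when the limit is continuous at $T$ \cite[Section 16]{Bil}. Since $L'$ almost surely has no jump at $T$, the result also holds on $[0,T]$.

\section{Extension to perturbed processes}\label{s:sums}

By \eqref{eq:ucp} and Section \ref{ss:sk}, Theorems \ref{thm:small} and \ref{thm:lip} follow if
\[
R_n:=\sup_{t\le T}\big|V_p^n(L+Y)_t-V_p^n(L)_t\big|\to0
\]
in probability, for every $T>0$. (In Theorem \ref{thm:lip} we continue $Y$ as a constant beyond the given interval.) The first two cases below use subadditivity and H\"older's inequality, as in \cite{HIP}. In the third, a pathwise argument replaces their count of large increments.

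\subsection{Small $p$-variation, $p\le1$}

Since $\big||x+y|^p-|x|^p\big|\le|y|^p$, we have $R_n\le V_p^n(Y)_T\to0$ in probability.

\subsection{Small $p$-variation, $p>\max(1,\alpha)$}

For every $p>1$ the mean value theorem gives $\big||x+y|^p-|x|^p\big|\le c(|y|^p+|x|^{p-1}|y|)$, so
\begin{equation}\label{eq:R}
R_n\le c\,V_p^n(Y)_T+c\sum_{i=1}^{[nT]}|\Delta_i^nL|^{p-1}|\Delta_i^nY|.
\end{equation}
By H\"older's inequality the sum is at most $(V_p^n(L)_T)^{1-1/p}(V_p^n(Y)_T)^{1/p}$. For $p>\alpha$ the sequence $V_p^n(L)_T$ is bounded in probability by \eqref{eq:ucp}. Hence $R_n\to0$ in probability, and Theorem \ref{thm:small} is proved.

\subsection{Lipschitz perturbations, $p>1$}

Fix an outcome for which $Y$ has a finite Lipschitz constant $K$ on $[0,T]$. Then \eqref{eq:R} gives
\[
R_n\le cTK^pn^{1-p}+cK\int_0^{[nT]/n}\big|\Delta^n_{[ns]+1}L\big|^{p-1}\,ds.
\]
The integrand is bounded by $(2\sup_{t\le T}|L_t|)^{p-1}$. It tends to zero at every continuity point $s$ of $L$, hence for all but countably many $s$. By bounded convergence $R_n\to0$ almost surely, and Theorem \ref{thm:lip} is proved.

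\begin{thebibliography}{99}

\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36:299--303, 1965.

\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem{Dit} P.~D.~Ditlevsen. Observation of $\alpha$-stable noise induced millennial climate changes from an ice-core record. \emph{Geophys. Res. Lett.} 26:1441--1444, 1999.

\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem{GI} J.~M.~Gairing and P.~Imkeller. Stable CLTs and rates for power variation of $\alpha$-stable L\'evy processes. \emph{Methodol. Comput. Appl. Probab.} 17:73--90, 2015.

\bibitem{Gre} P.~E.~Greenwood. The variation of a stable path is stable. \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.} 14:140--148, 1969.

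\bibitem{HIP} C.~Hein, P.~Imkeller and I.~Pavlyukevich. Limit theorems for $p$-variations of solutions of SDEs driven by additive non-Gaussian stable L\'evy noise. arXiv:0811.3769, 2008.

\bibitem{Jac} J.~Jacod. Asymptotic properties of power variations of L\'evy processes. \emph{ESAIM Probab. Stat.} 11:173--196, 2007. Statements are numbered as in arXiv:math/0511052.

\bibitem{JS} O.~Johnson and R.~Samworth. Central limit theorem and convergence to stable laws in Mallows distance. \emph{Bernoulli} 11:829--845, 2005.

\bibitem{ST} G.~Samorodnitsky and M.~S.~Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{Sat} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{SS} G.~Simons and W.~Stout. A weak invariance principle with applications to domains of attraction. \emph{Ann. Probab.} 6:294--315, 1978.

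\bibitem{Sko} A.~V.~Skorokhod. Limit theorems for stochastic processes with independent increments. \emph{Teor. Veroyatnost. i Primenen.} 2:145--177, 1957.

\bibitem{TT} V.~Todorov and G.~Tauchen. Limit theorems for power variations of pure-jump processes with application to activity estimation. \emph{Ann. Appl. Probab.} 21:546--588, 2011.

\end{thebibliography}

\end{document}
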